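# Two changes of variable for the regret of matrix-regularized multitask learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the regret bound of Agarwal, Rakhlin and Bartlett for multitask prediction with expert advice under $(r,p)$ norm regularization. Existing analyses obtain the curvature of this regularizer from the smoothness of its dual. We get it directly from two forms of Minkowski's inequality: the regularizer is convex in the $p$-th powers of the matrix entries and concave in their squares. The resulting proof is self-contained, uses no duality, and never computes a derivative of the norm explicitly. It also improves the constant in the bound.

## 1 Introduction

A learner facing $K$ prediction tasks with a common pool of $N$ experts may hope that a few experts, say $m$, suffice for all the tasks. This model was studied by Abernethy et al. [1]. Agarwal et al. [2] proposed an efficient algorithm for it, mirror descent with a squared $(r,p)$ matrix norm, and their main theorem bounds its regret.

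The difficulty in that theorem is to quantify the curvature of the regularizer. In [2] this is done by finding the conjugate function and estimating its Hessian term by term. The simplest later treatment that we know is that of Kakade et al. [9], which builds on Juditsky and Nemirovski [8]. It starts from the smoothness of vector norms, proves that smoothness survives the nesting of one norm in another, and converts smoothness to strong convexity by duality.

In this paper we replace all of these steps by two applications of the chain rule. The two properties of the norm that we use are classical in the theory of Banach lattices [6, 10]. Section 4.2 describes what is borrowed from that theory and from elsewhere.

**Summary of results:** We prove Theorem 1 of [2] for the same algorithm, the same comparators and the whole range of parameters. The coefficient $\frac1{r-1}+\frac1{p-1}$ is reduced to $\frac1{2(p-1)}$. We also correct a misprint: the loss bound $\kappa$ in that theorem should be squared. Beyond elementary calculus, the proof assumes only Hölder's inequality for vectors.

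## 2 Setup

All matrices are real and of size $K\times N$. We write $W^j$ for the $j$-th column of $W$, $W^{\circ a}$ for its entrywise $a$-th power, and $\langle A,B\rangle=Tr(A^\top B)$. A matrix is called positive, or non-negative, if all its entries are. The set of non-negative matrices whose rows each sum to 1 is denoted by $\Delta$. Throughout, $1<p\le r\le2$ and $1/p+1/q=1$.

### 2.1 Problem specification

In round $t$ the learner holds a matrix $W_t\in\Delta$, whose rows are its distributions over the experts for the $K$ tasks. The adversary picks a task $k_t$ and a loss in $[-\kappa,\kappa]$ for each expert. These losses form row $k_t$ of a matrix $X_t$ whose other rows vanish, and the learner pays $\langle W_t,X_t\rangle$. The cumulative losses of the learner and of a fixed matrix $U$ are

$$L_T=\sum_{t=1}^T\langle W_t,X_t\rangle,\qquad L_T(U)=\sum_{t=1}^T\langle U,X_t\rangle .$$

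### 2.2 Comparator class

The class $\mathcal S_{\le m}$ consists of the matrices in $\Delta$ with at most $m$ non-zero columns. Its 0-1 members are the assignments of experts to tasks that use at most $m$ experts in total.

## 3 Matrix $(r,p)$ norm regularization

For any $a,b>0$, let $\|x\|_a=(\sum_i|x_i|^a)^{1/a}$ and $\|W\|_{a,b}=(\sum_j\|W^j\|_a^b)^{1/b}$. We abbreviate $\|W\|_{r,p}$ to $\|W\|$. The regularizer and its Bregman divergence are

$$F(W)=\tfrac12\|W\|^2,\qquad D(U,W)=F(U)-F(W)-\langle\nabla F(W),U-W\rangle .$$

The algorithm of [2] starts from the uniform matrix $W_1$, with all entries $1/N$, and sets

$$W_{t+1}=\operatorname*{argmin}_{W\in\Delta}\ D(W,W_t)+\eta\langle W,X_t\rangle. \tag{1}$$

The function $F$ is infinitely differentiable at positive matrices. It is also $C^1$ near every point of $\Delta$. Indeed, $x\mapsto\|x\|_r^p$ is $C^1$ away from the origin and homogeneous of degree $p>1$, hence $C^1$ everywhere. In particular, $D$ is continuous on $\Delta\times\Delta$.

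Our two changes of variable are the following identities, both immediate from the definition:

$$\|W\|^p=\|W^{\circ p}\|_{r/p,\,1}\quad(W\text{ non-negative}),\qquad\qquad \|W\|^2=\|W^{\circ2}\|_{r/2,\,p/2}\quad(\text{all }W). \tag{2}$$

In the first identity both norm indices are at least 1. In the second both are at most 1.

## 4 Regret analysis

We state the bound first, and then prove it with the help of two lemmas.

**Theorem 1.** *Let $1<p\le r\le2$, and let all losses be at most $\kappa$ in absolute value. For every $U\in\mathcal S_{\le m}$, every $T$ and every $\eta>0$, the learner (1) satisfies*

$$L_T\le L_T(U)+\frac1{2\eta}\,m^{2/p-2/r}K^{2/r}+\frac{\kappa^2T\eta}{2(p-1)}\,N^{2(p-1)/p}. \tag{3}$$

In [2] the last term is printed as

$$\kappa T\eta\,C\,N^{2(p-1)/p},\qquad C=\frac r{r-1}+\frac p{p-1}-2=\frac1{r-1}+\frac1{p-1}.$$

Thus (3) implies the printed bound whenever $\kappa\le2$, and implies it for every $\kappa$ once $\kappa$ is replaced by $\kappa^2$. The square is dropped in [2] where $\|X_t\|_{s,q}^2$ is estimated, and it is necessary. To see this, take $K=m=T=1$, $N=2$, $X_1=(\kappa,0)$, $U=(0,1)$ and $\eta=\kappa^{-1/2}$. The regret is $\kappa/2$, whereas the printed bound is $O(\sqrt\kappa)$ as $\kappa\to\infty$.

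The first lemma is Minkowski's inequality together with its reverse form. We include the textbook proof.

**Lemma 1.** *For non-negative matrices $A$ and $B$, we have $\|A+B\|_{a,b}\le\|A\|_{a,b}+\|B\|_{a,b}$ if $a,b\ge1$. The opposite inequality holds if $0<a,b\le1$.*

*Proof.* For non-zero non-negative vectors $x,y$, the vector $(x+y)/(\|x\|_a+\|y\|_a)$ is a convex combination of $x/\|x\|_a$ and $y/\|y\|_a$. The function $z\mapsto\sum_iz_i^a$ equals 1 at these two points, and it is convex for $a\ge1$ and concave for $a\le1$. This proves both inequalities for vectors. For matrices, apply the vector inequality to each column, use the monotonicity of $\|\cdot\|_b$, and apply it again to the vectors of column norms. □

*Proof of Theorem 1.* We use the standard mirror descent argument [5], together with the inequality $D(W',W)\ge\frac{p-1}2\|W'-W\|^2$, which is Lemma 2 below.

First-order optimality in (1), followed by the definition of $D$, gives

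$$\begin{aligned}\eta\langle W_{t+1}-U,X_t\rangle&\le\langle\nabla F(W_{t+1})-\nabla F(W_t),\,U-W_{t+1}\rangle\\&=D(U,W_t)-D(U,W_{t+1})-D(W_{t+1},W_t).\end{aligned} \tag{4}$$

Put $H=W_t-W_{t+1}$. Only row $k_t$ of $X_t$ is non-zero, so Hölder's inequality yields

$$\langle H,X_t\rangle\le\kappa\sum_j|H_{k_tj}|\le\kappa\sum_j\|H^j\|_r\le\kappa N^{1/q}\|H\|.$$

By Lemma 2 and completion of the square,

$$\eta\langle H,X_t\rangle-D(W_{t+1},W_t)\le\eta\kappa N^{1/q}\|H\|-\frac{p-1}2\|H\|^2\le\frac{\eta^2\kappa^2N^{2/q}}{2(p-1)}. \tag{5}$$

Adding (4) and (5), summing over $t$ and using $D(U,W_{T+1})\ge0$, we get

$$\eta\,\big(L_T-L_T(U)\big)\le D(U,W_1)+\frac{T\eta^2\kappa^2N^{2/q}}{2(p-1)}. \tag{6}$$

By symmetry, all entries of $\nabla F(W_1)$ are equal. The entries of $U-W_1$ sum to zero, so $D(U,W_1)=F(U)-F(W_1)\le\frac12\|U\|^2$. Finally, Hölder's inequality over the at most $m$ non-zero columns of $U$, together with $U_{ij}^r\le U_{ij}$, gives

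$$\|U\|\le m^{1/p-1/r}\Big(\sum_{i,j}U_{ij}^r\Big)^{1/r}\le m^{1/p-1/r}K^{1/r}.$$

Substituting in (6) and dividing by $\eta$ proves (3). □

**Lemma 2.** *For all $W,W'\in\Delta$, we have $D(W',W)\ge\frac{p-1}2\|W'-W\|^2$.*

*Proof.* By continuity we may assume that both matrices are positive. By Taylor's theorem on the segment joining them, it suffices to show that for every positive $W$ and every real $H$,

$$\nabla^2F(W)[H,H]\ \ge\ (p-1)\,Q\ \ge\ (p-1)\|H\|^2,\qquad\text{where }\ Q=\sum_{i,j}\partial_{ij}F(W)\,\frac{H_{ij}^2}{W_{ij}}. \tag{7}$$

Here $\partial_{ij}$ is the first derivative with respect to entry $(i,j)$.

*First inequality: pass to $p$-th powers.* By (2), $F(W)=G(W^{\circ p})$ with $G=\frac12\|\cdot\|_{r/p,1}^{2/p}$. By Lemma 1 and $2/p\ge1$, the smooth function $G$ is convex on positive matrices. Let $Y_{ij}=pW_{ij}^{p-1}H_{ij}$. With the derivatives of $G$ taken at $W^{\circ p}$, the chain rule gives $\partial_{ij}F(W)=pW_{ij}^{p-1}\partial_{ij}G$ and

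$$\nabla^2F(W)[H,H]=\underbrace{\nabla^2G[Y,Y]}_{\ge\,0}+\underbrace{\sum_{i,j}p(p-1)W_{ij}^{p-2}H_{ij}^2\,\partial_{ij}G}_{=\,(p-1)Q}.$$

*Second inequality: pass to squares.* For $\varepsilon\ge0$, let $Z(\varepsilon)$ have entries $(W_{ij}^2+2\varepsilon H_{ij}^2)^{1/2}$. By (2) and the reverse inequality in Lemma 1,

$$F(Z(\varepsilon))=\tfrac12\big\|W^{\circ2}+2\varepsilon H^{\circ2}\big\|_{r/2,\,p/2}\ \ge\ F(W)+\varepsilon\|H\|^2 .$$

The two sides agree at $\varepsilon=0$, so their right derivatives there satisfy the same inequality. Since $Z_{ij}'(0)=H_{ij}^2/W_{ij}$, this says that $Q\ge\|H\|^2$. □

### 4.1 Optimal setting of parameters

Choosing $\eta$ to minimize the right side of (3) gives

$$L_T-L_T(U)\le\kappa\,m^{1/p-1/r}K^{1/r}N^{1/q}\sqrt{(q-1)T}.$$

For $r=2$ this equals $\kappa\,(N/m)^{1/q}\sqrt{(q-1)mKT}$. We may assume $m\le N$, and the choice $q=2+2\ln(N/m)$ then yields

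$$L_T-L_T(U)\le\kappa\sqrt{e\,mKT\,\big(1+2\ln(N/m)\big)}.$$

This recovers the $O(\sqrt{KmT\log N})$ rate announced in [2].

### 4.2 Comparison with existing results

The telescoping argument (4)–(6) is standard, and some version of it is needed with each of the approaches below. They differ in how they establish curvature.

The proof in [2] derives a matrix Hölder inequality and its equality cases in order to identify the conjugate of $F$. It passes to an unprojected iterate by the Pythagorean inequality for Bregman divergences. It then splits the Hessian of the conjugate into four terms and bounds them separately. None of these steps is needed here. The Lagrange multiplier computation for $\|U\|$ is also replaced by one line.

The route through Kakade et al. [9] has four ingredients:

1. the smoothness of squared vector norms with exponent at least 2, usually proved by a Hessian computation and Hölder's inequality;
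2. a composition theorem for smooth norms;
3. the identification of the dual of a group norm;
4. the duality between smoothness and strong convexity.

It yields the strong convexity constant $1/C=(r-1)(p-1)/(r+p-2)$, which also appears in later work such as [7, Lemma 8]. Lemma 2 uses none of the four. Its proof is about as long as the usual proof of the first alone, and it gives the larger constant $p-1$. No composition theorem is needed because Minkowski's inequality passes to nested norms without loss.

A third route comes from Banach space geometry, where the properties expressed by (2) and Lemma 1 are called $p$-convexity and 2-concavity. That they imply uniform convexity is classical; see Figiel [6] and [10, Section 1.f]. Pavlović [11] proved an inequality for 2-concave lattices which, combined with $p$-convexity, gives Hanner's inequality. Ball et al. [4] derived the constant $p-1$ from Hanner's inequality and the two-point hypercontractive inequality. The statement of Lemma 2 therefore follows from known results, and we do not claim it as new. Our proof starts from the same two properties, but needs neither Hanner's inequality nor the two-point inequality.

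Each half of (7) also has a precedent. The first extends the familiar step of discarding a non-negative rank-one term from the Hessian of a squared vector $p$-norm, as in [12]. The second is the quadratic upper bound behind reweighted least squares for subquadratic norms [3], and a substitution of squares appears on the dual side in [9]. The contribution of this paper is to observe that the two halves meet in the same quantity $Q$, which consequently never has to be evaluated.

## 5 Conclusion

We have proved the multitask regret bound of [2], with a smaller constant, from the inequalities of Minkowski and Hölder and the chain rule. The argument also explains the hypothesis on the exponents. The condition $p\le r$ makes the regularizer convex in the $p$-th powers of the entries, $r\le2$ makes it concave in their squares, and $p>1$ makes the resulting curvature positive.

## References

[1] Jacob Abernethy, Peter L. Bartlett, and Alexander Rakhlin. Multitask learning with expert advice. In *Proceedings of the Conference on Learning Theory*, pages 484–498, 2007.

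[2] Alekh Agarwal, Alexander Rakhlin, and Peter L. Bartlett. Matrix regularization techniques for online multitask learning. Technical Report UCB/EECS-2008-138, University of California, Berkeley, 2008.

[3] Francis Bach, Rodolphe Jenatton, Julien Mairal, and Guillaume Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106, 2012. arXiv:1108.0775.

[4] Keith Ball, Eric A. Carlen, and Elliott H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115(3):463–482, 1994.

[5] Amir Beck and Marc Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.*, 31(3):167–175, 2003.

[6] Tadeusz Figiel. On the moduli of convexity and smoothness. *Studia Math.*, 56:121–155, 1976.

[7] Dan Garber and Elad Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. In *Proceedings of the International Conference on Machine Learning*, 2015. arXiv:1406.1305.

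[8] Anatoli Juditsky and Arkadi Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

[9] Sham M. Kakade, Shai Shalev-Shwartz, and Ambuj Tewari. Regularization techniques for learning with matrices. *J. Mach. Learn. Res.*, 13:1865–1890, 2012. arXiv:0910.0610.

[10] Joram Lindenstrauss and Lior Tzafriri. *Classical Banach Spaces II: Function Spaces*. Springer, 1979.

[11] Miroslav Pavlović. An inequality related to the uniform convexity in Banach spaces. *Mat. Vesnik*, 45:29–33, 1993.

[12] Shai Shalev-Shwartz. *Online Learning: Theory, Algorithms, and Applications*. PhD thesis, The Hebrew University of Jerusalem, 2007.
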